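# Lumpability and the Loss of Cluster-Dependent Feedback in Markov Jump Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the mode of a Markov jump linear system is observed only through its cluster, it is customary to design one linear gain per cluster. We ask how much mean-square decay rate this gives up against arbitrary causal controllers, in the worst case over plants of all dimensions. For plants whose matrices are constant on clusters, the answer recovers both classical notions of lumpability. If the modes follow a fixed positive Markov chain, nothing is lost exactly when the chain is weakly lumpable. If the chain is irreducible and an adversary selects the mode within each cluster, nothing is lost exactly when it is strongly lumpable. In the latter model we determine the loss for every irreducible chain. It is a nonlinear Perron root, a Riccati recursion meets it, and no fixed window of past clusters reduces it. For arbitrary plants driven by a fixed positive chain, we give a Riccati design with a sharp, dimension-free guarantee.

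## I. Introduction

For a Markov jump linear system with observed mode, coupled Riccati equations produce optimal controllers that are linear and memoryless [2]. If only a cluster containing the mode is observed, the usual designs retain this structure and assign a gain to each observation [3], [4]. They give sufficient conditions for stabilization. When the conditions fail, they do not tell whether the structure itself is responsible.

The answer should depend on *lumpability*, which concerns whether the clusters again form a Markov chain [5]. Persiani, Padmanabhan, Ornik and Terra [1] treat a failure of lumpability as uncertainty in the transitions between clusters. They obtain cluster-dependent gains from a relaxation of the resulting min-max problem.

**Example:** In the fault model of [1], cluster $A$ contains normal operation (OK) and an undetected fault (UF), and cluster $B$ contains a detected fault (DF). The next cluster has distribution $(1,0)$ from OK and from DF, and $(0.9,0.1)$ from UF. Suppose even that OK and UF have the same system matrices. Can the difference between their transition probabilities alone make every pair of gains $K_A,K_B$ suboptimal, and by how much?

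We measure the *loss* of a class of gains by the largest ratio, over plants, between its best rate and the best rate of any causal controller. To isolate the role of lumpability, we call a plant *lumped* if its matrices depend only on the cluster. We prove the following.

1. In the min-max model, for lumped plants and an irreducible chain, the loss equals an explicit number $\kappa$. The same holds for gains scheduled on any fixed number of past clusters. Moreover, $\kappa=1$ if and only if the chain is strongly lumpable (Theorem 5.1).
2. For lumped plants and a fixed positive chain, the loss is one if and only if the chain is weakly lumpable. It tends to one exponentially with the length of the scheduling window (Theorem 5.2).
3. For arbitrary plants and a fixed positive chain, the loss is at most $\cosh^2(R/2)$, where $R$ is a projective radius of the transition matrix. Equality holds for a single cluster and every chain that is totally positive of order two (Theorem 4.2 and Proposition 5.4).

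The closest work on lumping is that of Du, Balzano and Ozay [6]. They show that strong lumpability permits an exact reduction of a lumped plant, and bound the effect of small perturbations with plant-dependent constants. Our bounds are uniform over plants, and we prove converses. Under arbitrary switching of the system matrices, nonlinear feedback is known to outperform linear feedback [7], and stabilizability can be characterized using gains with memory [8]. Stability under switched transition matrices is characterized in [9]. Legat, Parrilo and Jungers [10] bound the conservatism of Lyapunov certificates for constrained switching by an entropy, and suggest an extension to Markovian systems. When every mode determines the next cluster, $\log\kappa$ is the entropy of the cluster graph. We have not found the results above in the literature.

Several tools are borrowed. The recursion in Theorem 4.2 is a cluster version of the delayed-mode regulator of [11]. The use of Kantorovich's inequality for misweighted least squares goes back to [12], projective contraction of filters appears in [13], and Perron roots with independently chosen rows are studied in [14]. Our extremal plants use the Hadamard-matrix obstruction to linear projections [15] and synchronizing prefixes [16].

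Section II defines the models and the loss, and Section III collects three lemmas. Section IV constructs the gains. Section V gives the lower bounds and the main theorems, and Section VI returns to the example. Proofs are in the appendices.

**Notation and Properties:** The Euclidean norm is $\|\cdot\|$, the spectral radius is $\operatorname{sr}$, and $\circ$ is the entrywise product. A matrix $H\succ0$ on pairs $(x,u)$ is identified with its quadratic form. We put
$$\mathcal K(H)=-H_{uu}^{-1}H_{ux},\qquad \mathcal S(H)=H_{xx}-H_{xu}H_{uu}^{-1}H_{ux},$$
so that $\min_uH(x,u)=H(x,\mathcal K(H)x)=x^T\mathcal S(H)x$. Hilbert's distance between positive vectors is $d_H(a,b)=\max_{i,j}\log\frac{a_ib_j}{a_jb_i}$. We use the following facts.

(F1) Kantorovich's inequality [17]: if $0\prec aI\preceq H\preceq bI$, then $(z^THz)(z^TH^{-1}z)\le\frac{(a+b)^2}{4ab}\|z\|^4$.

(F2) Birkhoff's theorem [18]: a positive matrix whose rows have $d_H$-diameter at most $\Delta$ maps positive row vectors into a set of diameter at most $\Delta$. It contracts $d_H$ by the factor $\tanh(\Delta/4)$.

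(F3) If $C\ge0$, $v>0$ and $Cv\le cv$, then $\operatorname{sr}(C)\le c$, with equality if $Cv=cv$. Also, $\limsup_k(\operatorname{tr}C^k)^{1/k}=\operatorname{sr}(C)$ for $C\ge0$.

## II. Problem Statement

### A. System Dynamics and Clustering

Consider
$$x_{k+1}=A_{\theta_k}x_k+B_{\theta_k}u_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m.$$
The modes $1,\dots,s$ are partitioned into clusters $L_1,\dots,L_h$, and $l_k$ is the index of the cluster containing $\theta_k$. For a lumped plant we write $A_l,B_l$ for the common matrices on $L_l$.

Let $P=[p_{ij}]$ be an irreducible transition matrix, and put
$$q_{id}=\sum_{j\in L_d}p_{ij},\qquad w_{ld}=\max_{i\in L_l}q_{id}.$$
The matrix $W=[w_{ld}]$ is irreducible. Its entries are the coefficients $\bar q_{ld}+\alpha_{ld}$ of [1] when the uncertainty intervals there are tight. We consider two models.

- **Fixed chain.** The modes form the stationary Markov chain with matrix $P$. In this model we always assume $p:=\min_{i,j}p_{ij}>0$.
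- **Min-max.** Given $l_k$, an adversary chooses $\theta_k\in L_{l_k}$, causally and possibly at random. Then $l_{k+1}=d$ with probability $q_{\theta_kd}$. This is the uncertainty of [1] before its norm-bounded relaxation.

The chain is *strongly lumpable* if $q_{id}$ depends on $i$ only through its cluster. It is *weakly lumpable* if the stationary process $\{l_k\}$ is Markov.

### B. Control Objective

A *controller* chooses $u_k$ as any function of $x_0,\dots,x_k$ and $l_0,\dots,l_k$. Its *rate* is the infimum of the $\gamma>0$ for which some constant $c$ satisfies
$$\mathbb E\{\|x_k\|^2+\|u_k\|^2\}\le c\gamma^k\|x_0\|^2\quad\text{for all }k,\ x_0.$$
In the min-max model, this must hold for all initial clusters and all adversaries.

An *$M$-window gain* is a controller $u_k=K_{l_{k-M}\cdots l_k}x_k$. Its rate is the largest over the initializations $l_{-M},\dots,l_{-1}$ of the window. The case $M=0$ gives the cluster-dependent gains. Let $\rho_*$ be the infimum of the rates of all controllers, and $\rho_M$ the infimum over $M$-window gains. Then $\rho_*\le\rho_M\le\rho_0$.

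**Definition 2.1.** The *losses* $\Lambda_M^{\rm fix}$ and $\Lambda_M^{\rm mm}$ are the suprema of $\rho_M/\rho_*$, in the respective models, over lumped plants of all dimensions with $\rho_M>0$. The loss $\Lambda^{\rm all}$ is defined like $\Lambda_0^{\rm fix}$, but over all plants.

Multiplying all $A_i,B_i$ by $t>0$ multiplies $\rho_*$ and $\rho_M$ by $t^2$. Thus a loss exceeds one exactly when some plant has $\rho_*<1<\rho_M$. Such a plant is mean-square stabilizable, but not by a gain in the given class.

## III. Auxiliary Lemmas

The following lemmas are proved in Appendix A. The first bounds the effect of minimizing the wrong quadratic form.

**Lemma 3.1.** *Let $H,H'\succ0$ satisfy $aH'\preceq H\preceq ae^DH'$ for some $a>0$ and $D\ge0$. Then*
$$H(x,\mathcal K(H')x)\le\cosh^2(D/2)\,x^T\mathcal S(H)x\quad\text{for all }x.$$

The second concerns the min-max model. Let $\mathcal F$ be the set of nonnegative $h\times h$ matrices $f$ that vanish where $W$ does and satisfy $\sum_dq_{id}f_{ld}\le1$ for all $l$ and all $i\in L_l$. This is a compact polytope. Define
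$$\kappa=\max_{f\in\mathcal F}\operatorname{sr}(W\circ f).\tag{1}$$

**Lemma 3.2.** *The number $\kappa$ is the least $c$ for which there are $v\in\mathbb R^h_{>0}$ and $\lambda\in\mathbb R^s_{\ge0}$ with*
$$\sum_{i\in L_l}\lambda_i=cv_l,\qquad\sum_{i\in L_l}\lambda_iq_{id}\ge w_{ld}v_d\qquad\text{for all }l,d.\tag{2}$$
*Moreover, $\kappa\ge\operatorname{sr}(W)\ge1$, and $\kappa=1$ if and only if the chain is strongly lumpable.*

For fixed $c$, (2) is a linear feasibility problem, so $\kappa$ can be computed by bisection.

The third lemma concerns the fixed chain. For words $\beta,\eta$ of clusters, let $\mu(\eta)$ be the stationary probability of $\eta$, and let $\mu(\eta|\beta)=\mu(\beta\eta)/\mu(\beta)$. Define
$$\chi(\alpha,\alpha';\eta,\eta')=\log\frac{\mu(\alpha\eta)\mu(\alpha'\eta')}{\mu(\alpha\eta')\mu(\alpha'\eta)},\qquad D_M=\sup\chi(\alpha\zeta,\alpha'\zeta;\eta,\eta').$$
In the supremum, $\zeta$ has length $M+1$ and the other words are arbitrary, possibly empty. Let $\Delta$ be the $d_H$-diameter of the rows of $P$, and let $\tau=\tanh(\Delta/4)<1$.

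**Lemma 3.3.** *Suppose that $P$ is positive. Then:*

1. *$p\,\mu(\eta)\le\mu(\eta|\beta)\le\mu(\eta)/p$ and $\mu(\eta|\beta)\ge p^{|\eta|}$;*
2. *$D_M\le\Delta\tau^M$;*
3. *$D_0=0$ if and only if the chain is weakly lumpable.*

## IV. Recursive Regulation

We now construct gains with guaranteed rates. Proofs are in Appendix B.

For the min-max model, take a solution of (2) with $c=\kappa$ and define the stochastic matrix
$$\hat q_{ld}=\frac1{\kappa v_l}\sum_{i\in L_l}\lambda_iq_{id}.\tag{3}$$
This surrogate cluster chain does not depend on the plant. We use its ordinary regulator.

**Theorem 4.1.** *Consider a lumped plant in the min-max model, and let $\gamma>\rho_*$. Starting from $X_l=0$, the recursion*
$$H_l=I+\gamma^{-1}[A_l\ B_l]^T\Big(\sum_d\hat q_{ld}X_d\Big)[A_l\ B_l],\qquad X_l^+=\mathcal S(H_l)$$
*converges. The limiting gains $K_l=\mathcal K(H_l)$ have rate at most $\kappa\gamma$.*

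For the fixed chain we can allow arbitrary plants. Write $p_i^l=(p_{ij})_{j\in L_l}$ and define
$$R=\max_l\ \min_{c^l>0}\ \max_i\ d_H(p_i^l,c^l)\le\Delta.$$
Fix minimizing vectors $c^l$. Their logarithms solve linear programs.

**Theorem 4.2.** *Consider any plant driven by a fixed positive chain, and let $\gamma>\rho_*$. Starting from $X_j=0$, the recursion*
$$G_j=I+\gamma^{-1}[A_j\ B_j]^TX_j[A_j\ B_j],\qquad X_i^+=\sum_l\mathcal S\Big(\sum_{j\in L_l}p_{ij}G_j\Big)$$
*converges. The limiting gains $K_l=\mathcal K\big(\sum_{j\in L_l}c^l_jG_j\big)$ have rate at most $\cosh^2(R/2)\,\gamma$.*

For lumped plants, only the law of the cluster process matters.

**Proposition 4.3.** *For a fixed positive chain, $\Lambda^{\rm fix}_M\le\cosh^2(D_M/2)$.*

## V. Necessity and Sharpness

The lower bounds in this section apply to all gains in the stated class, however they are designed or certified. Proofs are in Appendix C.

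### A. The Min-Max Model

**Theorem 5.1.** *For every irreducible chain, every partition and every $M\ge0$,*
$$\Lambda^{\rm mm}_M=\kappa.$$
*In particular, $\rho_0=\rho_*$ for all lumped plants in the min-max model if and only if the chain is strongly lumpable.*

Hence no design of cluster-dependent gains, including that of [1], has a better plant-independent guarantee than Theorem 4.1. The plants that approach $\kappa$ have growing dimension and depend on $M$. The theorem does not say that memory is useless for a given plant.

### B. The Fixed Chain

**Theorem 5.2.** *For a fixed positive chain, $\rho_0=\rho_*$ for all lumped plants if and only if the chain is weakly lumpable. For every positive chain,*
$$\Lambda^{\rm fix}_M\le\exp(\Delta^2\tau^{2M}/4).$$

The difficulty in both converses is that a memoryless gain can use spare coordinates of the plant to store past observations. In Theorem 5.1 we arrange that stored signals are erased before they can be used. In Theorem 5.2 we show that the gain must in any case deviate from the optimal input by a fixed amount.

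The two models also differ in their order of sensitivity.

**Corollary 5.3.** *Let $P$ be positive, and let $\varepsilon=\max_l\sum_dw_{ld}-1$. Then*
$$1+p\varepsilon/h\le\Lambda_M^{\rm mm}\le1+\varepsilon/p.$$
*If $\varepsilon\le p^2/2$, then $\Lambda_0^{\rm fix}\le\exp(4\varepsilon^2/p^4)$.*

Finally, the constant in Theorem 4.2 cannot be improved as a function of $R$. Recall that $P$ is *totally positive of order two* if all its $2\times2$ minors are nonnegative.

**Proposition 5.4.** *Let $P$ be positive. If two modes $i\ne j$ in one cluster satisfy $\delta:=\log\frac{p_{ii}p_{jj}}{p_{ij}p_{ji}}\ge0$, then $\Lambda^{\rm all}\ge\cosh^2(\delta/4)$. If there is one cluster and $P$ is totally positive of order two, then*
$$\Lambda^{\rm all}=\cosh^2(R/2)=\frac1{1-\tau^2}.$$

## VI. Example Revisited

For the fault model,
$$W=\begin{bmatrix}1&0.1\\1&0\end{bmatrix},\qquad c:=\operatorname{sr}(W)=\frac{1+\sqrt{1.4}}2.$$
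The vectors $v=(c,1)$ and $(\lambda_{OK},\lambda_{UF},\lambda_{DF})=(c-0.9,1,c)$ solve (2). Hence $\kappa=c\approx1.092$. On lumped plants, the worst-case min-max rate of the best cluster-dependent gains is therefore about $9.2\%$ above the optimum. The surrogate (3) has $\hat q_{AB}=0.1/\kappa^2\approx0.084$, whereas the midpoint of the uncertainty interval is $0.05$.

In general $\kappa\ne\operatorname{sr}(W)$. Let cluster 1 have two modes with rows $q_{i\cdot}=(1-t,t,0)$ and $(1-t,0,t)$, and let clusters 2 and 3 be single modes leading to cluster 1. The choice $f_{11}=0$, $f_{12}=f_{13}=1/t$, $f_{21}=f_{31}=1$ gives $\kappa\ge\sqrt2$. The vectors $v=(\sqrt2,1,1)$ and $\lambda=(1,1,\sqrt2,\sqrt2)$ give the reverse inequality. Thus $\kappa=\sqrt2$ for all $0<t<1$. Additive closeness to strong lumpability does not by itself make the loss small.

To separate the two models, take the clusters $\{1,2\}$ and $\{3\}$ and
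$$P=\begin{bmatrix}0.5&0.3&0.2\\0.2&0.4&0.4\\0.3&0.3&0.4\end{bmatrix}.$$
Given any cluster history ending in $\{1,2\}$, modes 1 and 2 are equally likely. The chain is therefore weakly lumpable, and $\Lambda_0^{\rm fix}=1$. However, $\Lambda^{\rm mm}_M\ge\operatorname{sr}(W)=0.6+\sqrt{0.28}>1.12$ for every $M$.

## VII. Conclusion

For lumped plants, weak lumpability characterizes lossless cluster-dependent feedback under a fixed positive chain. Strong lumpability does so in the min-max model of an irreducible chain, where the loss is exactly $\kappa$. We have not determined the exact fixed-chain loss for every chain. We have also not treated fixed chains with zero entries, or the min-max loss for plants that are not lumped.

## Appendix A

### A. Proof of Lemma 3.1

Let $z=(x,\mathcal K(H')x)$ and $z'=(x,\mathcal K(H)x)$. Optimality of $z$ gives $z^TH'(z'-z)=0$. In coordinates in which $H'=I$, Cauchy–Schwarz yields
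$$\|z\|^4=(z^Tz')^2\le(z^TH^{-1}z)(z'^THz').$$
Multiply by $z^THz$ and apply (F1) with $b=ae^D$. The constant in (F1) is then $\cosh^2(D/2)$. ∎

### B. Proof of Lemma 3.2

For $v\ge0$, let $T(v)_l=\max_{f\in\mathcal F}\sum_dw_{ld}f_{ld}v_d$. This map is continuous. Taking $f=1$ on the support of $W$ gives $T(v)\ge Wv$. Brouwer's theorem, applied to the normalization of $T$ on the simplex, gives a nonzero $v\ge0$ with $T(v)=c_0v$. Since $c_0v\ge Wv$ and $W$ is irreducible, $v>0$.

Every $f\in\mathcal F$ satisfies $(W\circ f)v\le c_0v$. The rows of $f$ are constrained independently, so some $f$ gives equality. By (F3), $c_0=\kappa$. The dual of the linear program defining $T(v)_l$ minimizes $\sum_{i\in L_l}\lambda_i$ subject to $\lambda\ge0$ and the inequalities in (2). Hence (2) is solvable with $c=\kappa$. Conversely, (2) implies $(W\circ f)v\le cv$ for all $f\in\mathcal F$, so $c\ge\kappa$.

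All row sums of $W$ are at least one. Unless the chain is strongly lumpable, one of them is larger, and then $\kappa\ge\operatorname{sr}(W)>1$ by irreducibility. Under strong lumpability, every $W\circ f$ has row sums at most one, so $\kappa=1$. ∎

### C. Proof of Lemma 3.3

**(1)** The law of the next mode given $\beta$ is a mixture of rows of $P$, as is the stationary law. Both have entries in $[p,1]$, which gives the claims.

**(2)** For the same reason, the laws of the mode at the first letter of $\zeta$, given that letter and either $\alpha$ or $\alpha'$, are within distance $\Delta$. Each further letter multiplies both laws by the same submatrix of $P$, up to normalization. By (F2), the laws $b,b'$ at the last letter satisfy $d_H(b,b')\le\Delta\tau^M$.

Let $g_i(\eta)$ be the probability that mode $i$ is followed by the clusters $\eta$. Then $\mu(\eta|\alpha\zeta)=\sum_ib_ig_i(\eta)$. Thus $\mu(\eta|\alpha\zeta)/\mu(\eta|\alpha'\zeta)$ lies between $\min_ib_i/b_i'$ and $\max_ib_i/b_i'$.

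**(3)** Taking $\eta'$ empty shows that $D_0=0$ exactly when $\mu(\eta|\alpha l)$ never depends on $\alpha$. This is the Markov property. ∎

## Appendix B

Here the *$t$-step cost* is $\sum_{k<t}\gamma^{-k}\mathbb E\{\|x_k\|^2+\|u_k\|^2\}$. If $\gamma>\rho_*$, some controller keeps it below a constant times $\|x_0\|^2$, uniformly in $t$.

### A. Proof of Theorem 4.1

By dynamic programming, the $t$-th iterate gives the least $t$-step cost when the clusters follow the Markov chain $\hat q$. The iterates are therefore nondecreasing. The adversary that chooses $i\in L_l$ with probability $\lambda_i/(\kappa v_l)$ generates this chain. Hence the iterates are bounded, and they converge to matrices $X_l\succeq I$.

Apply the limiting gains against any adversary, and let $V_k=v_{l_k}x_k^TX_{l_k}x_k$. By (2) and (3), $q_{id}v_d\le\kappa v_l\hat q_{ld}$ for $i\in L_l$. Given the past and $\theta_k=i\in L_l$, the expectation of $V_{k+1}$ is
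$$\sum_dq_{id}v_d\,x_{k+1}^TX_dx_{k+1}\le\kappa v_l\sum_d\hat q_{ld}\,x_{k+1}^TX_dx_{k+1}\le\kappa\gamma v_lH_l(x_k,K_lx_k)=\kappa\gamma V_k.$$
Iterating gives the rate. ∎

### B. Proof of Theorem 4.2

Consider controllers that are also told the past modes. By dynamic programming, the $t$-th iterate of $X_i$ gives their least $t$-step cost given $\theta_{-1}=i$. Ordinary controllers are among them, and the law of the modes given $\theta_{-1}=i$ is at most $1/p$ times the stationary law. The iterates are thus nondecreasing and bounded, with limits $X_i\succeq I$.

Let $H_{il}=\sum_{j\in L_l}p_{ij}G_j$. Since $d_H(p_i^l,c^l)\le R$, Lemma 3.1 applies to $H_{il}$ and $\sum_{j\in L_l}c_j^lG_j$ with $D=R$. Put $V_k=x_k^TX_{\theta_{k-1}}x_k$. Given the modes up to $\theta_{k-1}=i$, the expectation of $V_{k+1}$ is at most
$$\gamma\sum_lH_{il}(x_k,K_lx_k)\le\gamma\cosh^2(R/2)\,V_k.$$
Iterating gives the rate. ∎

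### C. Proof of Proposition 4.3

Fix $\gamma>\rho_*$ and a word $\beta$ ending in $l$. Let $H_\beta^t(x,u)$ be the least $t$-step cost when $x_0=x$, $u_0=u$, $l_0=l$, and the later clusters have law $\mu(\cdot|\beta)$. Since the plant is lumped, the minimum is over inputs that are functions of the observed clusters. These costs are quadratic forms, nondecreasing in $t$. They are bounded uniformly in $t$ and $\beta$: start a controller of rate below $\gamma$ at time 1 and use Lemma 3.3(1). Their limits satisfy the Bellman equation
$$H_\beta=I+\gamma^{-1}[A_l\ B_l]^T\Big(\sum_d\mu(d|\beta)\,\mathcal S(H_{\beta d})\Big)[A_l\ B_l].$$

Suppose $\beta$ ends in a word $\zeta$ of length $M+1$. All ratios $\mu(\eta|\beta)/\mu(\eta|\zeta)$ lie in one interval $[a,ae^{D_M}]$. The cost of any choice of inputs is a nonnegative combination of these probabilities, so $aH_\zeta\preceq H_\beta\preceq ae^{D_M}H_\zeta$.

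Use the gains $K_\zeta=\mathcal K(H_\zeta)$, and put $V_k=x_k^T\mathcal S(H_{l_0\cdots l_k})x_k\ge\|x_k\|^2$. The Bellman equation and Lemma 3.1 give $\mathbb EV_{k+1}\le\gamma\cosh^2(D_M/2)\,\mathbb EV_k$ for $k\ge M$. Now let $\gamma\downarrow\rho_*$. ∎

## Appendix C

### A. The Relay Plant

Both converses use the following lumped plant. Let $r$ be a power of two, and let $U$ be an orthogonal $r\times r$ matrix with entries $\pm r^{-1/2}$, with $U=1$ if $r=1$. Let $\xi_1,\dots,\xi_{2r}$ be the columns of $\Xi=[I\ \ U]$. Take distinct cluster words $\sigma_1,\dots,\sigma_{2r}$ of a common length $N\ge2$, all beginning with the same cluster $o$.

The state consists of a *root* $y\in\mathbb R^r$ and scalar *registers* $(j,t)$, where $1\le j\le2r$ and $1\le t<N$. The input is $u\in\mathbb R^r$. Put
$$z=(y-Uu,\ u)\in\mathbb R^{2r},\qquad\text{so that }\Xi z=y.$$
When the current cluster is $d$, the state is replaced as follows.

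- Register $(j,1)$ receives $z_j$ if $d=o$, and zero otherwise.
- Register $(j,t+1)$ receives the content of $(j,t)$ if $d$ is letter $t+1$ of $\sigma_j$, and zero otherwise.
- The root receives the sum of $\xi_j$ times the content of $(j,N-1)$, over those $j$ for which $\sigma_j$ ends in $d$.

Thus, at time $k+t$, register $(j,t)$ holds $(z_k)_j$ if $l_k\cdots l_{k+t-1}$ is a prefix of $\sigma_j$, and zero otherwise. Likewise,
$$y_{k+N}=\begin{cases}(z_k)_j\,\xi_j&\text{if }l_k\cdots l_{k+N-1}=\sigma_j,\\0&\text{if this word is none of the }\sigma_j.\end{cases}\tag{4}$$

### B. Proof of Theorem 5.1

Theorem 4.1 gives $1\le\Lambda_M^{\rm mm}\le\kappa$, and the last assertion will follow from Lemma 3.2. We may assume $\kappa>1$. We first find many words that the adversary can favor individually but not collectively, and then build their relay plant.

**(1) A family of closed walks.** Let $f$ attain (1). Write a closed walk in the graph of $W$ as a word, omitting the final return to its first letter. Group the closed walks of length $k$ by their first letter and by how often they use each edge. There are at most $h(k+1)^{h^2}$ groups. Within a group $\Omega_0$, the products of the $w_{ld}$ and of the $f_{ld}$ along the walk have common values $w_0$ and $f_0$. The sum of $|\Omega_0|w_0f_0$ over all groups is $\operatorname{tr}(W\circ f)^k$. By (F3), along a sequence $k\to\infty$ there are groups with
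$$(|\Omega_0|w_0f_0)^{1/k}\to\kappa.\tag{5}$$
We may assume they all start at one cluster $o$. Since $w_{ld}f_{ld}\le1$, we have $|\Omega_0|\to\infty$.

Under any adversary, the running product of the $f_{l_tl_{t+1}}$ is a nonnegative supermartingale, because $f\in\mathcal F$. Hence, from $o$ and given any past, the probability of traversing some walk of $\Omega_0$ is at most $1/f_0$.

**(2) Removing overlaps.** Call a closed walk from $o$ an *excursion* if it does not visit $o$ in between. Every closed walk from $o$ factors uniquely into excursions. As $|\Omega_0|\ge2$ for large $k$, there are two distinct excursions $a,b$. Fix them independently of $k$, with $|a|\le|b|$. Then $b$ is not a prefix of $a$.

Let $\Omega$ consist of the $|\Omega_0|^k$ words
$$a^{k+1}\,b\,\eta_1\,b\,\eta_2\cdots b\,\eta_k\,b^{M+1},\qquad\eta_1,\dots,\eta_k\in\Omega_0.$$
They have a common length $N=k^2+O(k)$, and they share their last $M$ letters.

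No nonempty proper suffix of a word of $\Omega$ is a prefix of a word of $\Omega$. Such a suffix would start at $o$, so it would consist of whole excursions, the last being $b$. If there were at most $k+1$ of them, $b$ would be a prefix of $a$. If there were more, the first $k+1$ would all equal $a$. But such a run occurs only at the start of a word, since each $\eta_i$ has at most $k$ excursions.

Let $w_1$ be the product of the $w_{ld}$ along all the displayed copies of $a$ and $b$. By choosing maximizing modes, the adversary can make any specified walk of $\Omega$ occur with probability $w_1w_0^k$. By step (1), from $o$ and given any past, the probability of traversing *some* walk of $\Omega$ is at most $\bar p=w_1f_0^{-k}$.

Choose a power of two $r\ge2$ with $|\Omega|/4<r\le|\Omega|/2$, and form the relay plant of $2r$ words of $\Omega$.

**(3) A nonlinear controller.** Put $u=U^Ty$ if $y$ has at most one nonzero entry, and $u=0$ otherwise. If $y$ is a multiple of a column of $\Xi$, then every entry of $z$ has modulus $\|y\|/\sqrt r$. Indeed, $z=(0,U^Ty)$ for columns of $I$, and $z=(y,0)$ for columns of $U$.

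By (4), $y_t$ is such a multiple for all $t\ge N$. Fix $0\le t_0<N$. Then $\|y_{t_0+tN}\|^2\le Cr^{-t}\|x_0\|^2$ for a constant $C$. Moreover, $y_{t_0+tN}$ vanishes unless the clusters from time $t_0$ spell $t$ consecutive words of $\Omega$. This event has probability at most $\bar p^{\,t-1}$. From time $N$ on, the registers and inputs are bounded by a constant times the largest of the last $N$ roots. Therefore
$$\rho_*^N\le\bar p/r.\tag{6}$$

**(4) Every window gain.** Fix an $M$-window gain. Start at $o$ with zero registers, and initialize the window with the common last $M$ letters. By step (2), after any word $\sigma_j$ all registers are again zero, whatever inputs were applied meanwhile. On the return to $o$, the window is also the same as initially.

At all these times, therefore, $z=Yy$ for a single matrix $Y$ with $\Xi Y=I_r$. Now
$$\sum_{j=1}^{2r}(Y\xi_j)_j=\operatorname{tr}(Y\Xi)=r,$$
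so $(Y\xi_j)_j\ge1/2$ for some $j$. Take $y_0=\xi_j$, and let the adversary aim at repetitions of $\sigma_j$. By (4), $\mathbb E\|x_{tN}\|^2\ge(w_1w_0^k/4)^t$. Hence $\rho_M^N\ge w_1w_0^k/4$.

Together with (6), this gives
$$\Big(\frac{\rho_M}{\rho_*}\Big)^N\ge\frac r4(w_0f_0)^k\ge\frac1{16}\big(|\Omega_0|w_0f_0\big)^k.$$
Take $N$-th roots, and use (5) and $N/k^2\to1$. It follows that $\Lambda_M^{\rm mm}\ge\kappa$. ∎

### C. Proof of Theorem 5.2

Sufficiency and the window bound follow from Proposition 4.3, Lemma 3.3 and $\cosh^2t\le e^{t^2}$. Suppose now that the chain is not weakly lumpable. We construct a plant with $\rho_0>\rho_*$.

**(1) Two words.** Since $D_0>0$, there are words with $\chi(\alpha_1,\alpha_2;\omega_1,\omega_2)\ge2\delta>0$, where $\omega_1$ and $\omega_2$ begin with the same cluster $o$.

A ratio of sums lies between the extreme ratios of corresponding terms. We can therefore extend either $\alpha_j$ by a suitable letter on the left, or either $\omega_j$ on the right, without decreasing $\chi$. So we may assume that all four words have the same length $J$, with $4D_{J-1}\le\delta$ by Lemma 3.3(2). An arbitrary further extension of one of the four words changes $\chi$ by at most $D_{J-1}$. Thus
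$$\chi(\beta_1\alpha_1,\beta_2\alpha_2;\omega_1\eta_1,\omega_2\eta_2)\ge\delta\quad\text{for all words }\beta_1,\beta_2,\eta_1,\eta_2.\tag{7}$$

Choose a cluster $a\ne o$. Take the relay plant with $r=1$, $N=8J$ and
$$\sigma_j=\omega_j\,a^{3J}o^{3J}\,\alpha_j,\qquad j=1,2.$$
In $\sigma_1\sigma_j$, the marker $a^{3J}o^{3J}$ occurs only in its two displayed positions. Indeed, at any other change from $a$ to $o$, either fewer than $3J$ letters precede, or the preceding $3J$ letters contain an $o$. Consequently, neither $\sigma_1$ nor $\sigma_2$ occurs in $\sigma_1\sigma_j$ at an offset strictly between $0$ and $N$.

Below, $\asymp$, $\lesssim$ and $\gtrsim$ hide positive constants that depend only on the chain and these words.

**(2) The optimal terminal cost.** View the state coordinates as the nodes of two directed cycles that share the root. The edges of cycle $j$ are labeled by the letters of $\sigma_j$. For a node $\nu$, let
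$$Z_t(\nu|\beta)=\sum\frac1{\mu(\eta|\beta)},$$
where the sum is over paths of length $t$ from $\nu$, and $\eta$ is the label of the path. Put $\bar Z_t=Z_t(\mathrm{root}|\emptyset)$. Every path has one or two extensions, and every node reaches the root within $N$ steps. Lemma 3.3(1) therefore gives
$$Z_t(\nu|\beta)\asymp\bar Z_t\asymp\bar Z_{t+1},\qquad\bar Z_t\le(2/p)^t.$$

Fix a horizon $T$, and write $\beta_k=l_0\cdots l_{k-1}$. Define
$$V_k=\sum_\nu\frac{x_{k,\nu}^2}{Z_{T-k}(\nu|\beta_k)}\asymp\frac{\|x_k\|^2}{\bar Z_{T-k}},\qquad\text{so that }V_T=\|x_T\|^2.$$
For $k<T$, split $Z_{T-k}(\mathrm{root}|\beta_k)=Z^{(1)}+Z^{(2)}$ according to the cycle entered first. Set $g=Z^{(2)}/(Z^{(1)}+Z^{(2)})$. Both parts are $\asymp\bar Z_{T-k}$, so $g\asymp1\asymp1-g$.

Let $\bar u_k$ be the input that a controller applies if $l_k=o$. Inputs at other clusters have no effect. Suppose $x_0$ is a coordinate vector. Then the root never receives two nonzero terms at once: this is clear before time $N$, and follows from $\sigma_1\ne\sigma_2$ afterwards.

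In $\mathbb E\{V_{k+1}|\beta_k\}$, the present content of each register contributes exactly its term in $V_k$. The root and input contribute $(y_k-\bar u_k)^2/Z^{(1)}+\bar u_k^2/Z^{(2)}$. Completing the square gives
$$\mathbb E\{V_{k+1}|\beta_k\}=V_k+\Big(\frac1{Z^{(1)}}+\frac1{Z^{(2)}}\Big)(\bar u_k-gy_k)^2.\tag{8}$$

Call $u_k=gy_k$ the *reference law*. By (8) and linearity, it achieves $\mathbb E\|x_T\|^2\lesssim\|x_0\|^2/\bar Z_T$ for every $x_0$. Restarting it every $T$ steps and using Lemma 3.3(1) gives $\rho_*^T\lesssim1/\bar Z_T$. Hence
$$\rho_*\le\varrho:=\liminf_{T\to\infty}\bar Z_T^{-1/T},\qquad\text{and }\varrho\ge p/2.\tag{9}$$

**(3) The reference law is far from every hyperplane.** Fix any cluster-dependent gain, and let $x_0$ be the unit root vector. Consider a history $\beta_k$ with $k+4N\le T$ and $x_k\ne0$. We examine the pairs $(x,\bar u)$ that would arise if the reference law were used from time $k$ on.

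Choose a largest coordinate of $x_k$. Let $\zeta$ label the path from its node to the root, with $\zeta$ empty if that node is the root. After the clusters $\zeta\sigma_1\sigma_j$, the root has modulus $\asymp\|x_k\|$.

All registers are then zero. Indeed, the reference law has $z=0$ whenever $y=0$. A nonzero register would thus require a nonzero root at one of the preceding $N-1$ times. By (4), this would place $\sigma_1$ or $\sigma_2$ at an offset excluded in step (1).

Let $g_j$ be the value of $g$ after $\beta_k\zeta\sigma_1\sigma_j$, and let $Z_j^{(1)},Z_j^{(2)}$ be the corresponding sums. This history ends in $\alpha_j$. Applying (7) term by term gives
$$Z_1^{(1)}Z_2^{(2)}\le e^{-\delta}Z_1^{(2)}Z_2^{(1)}.$$
Thus the odds $g_j/(1-g_j)$ differ by a factor of at least $e^\delta$, and $|g_1-g_2|\gtrsim1$.

Continue each of the two histories by the proper prefixes of $\sigma_1$ and $\sigma_2$. Write $e_\nu$ for the coordinate vectors. Up to scalar factors of modulus $\asymp\|x_k\|$, the resulting pairs $(x,\bar u)$ include:

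- $(e_{\rm root},g_j)$ for $j=1,2$;
- $((1-g_j)e_{(1,t)}+g_je_{(2,t)},\,0)$ for $j=1,2$, if $\sigma_1$ and $\sigma_2$ share their first $t$ letters;
- $(e_{(1,t)},0)$ and $(e_{(2,t)},0)$ for all other $1\le t<N$.

Since $|g_1-g_2|\gtrsim1$, every unit vector in the $(x,u)$-space has an inner product of modulus $\gtrsim\|x_k\|$ with one of these reference pairs. All of them are reached in fewer than $4N$ steps.

**(4) Accumulating the excess.** The pairs produced by the fixed gain lie in the hyperplane $u=K_ox$. Apply step (3) to its unit normal. For some continuation of length less than $4N$, the actual and reference pairs differ by $\gtrsim\|x_k\|$.

The actual state obeys the reference recursion, whose coefficients are bounded, forced by the deviations $\bar u-gy$. So some deviation along this continuation has modulus $\gtrsim\|x_k\|$. The constants do not depend on the gain. The continuation has conditional probability at least $p^{4N}$. Summing (8) therefore gives
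$$\mathbb E\{V_{k+4N}|\beta_k\}\ge(1+c)V_k,$$
where $c>0$ is independent of the gain, the history and $T$. The inequality is trivial if $x_k=0$.

Hence $\mathbb E\|x_T\|^2\ge(1+c)^{\lfloor T/(4N)\rfloor}/\bar Z_T$ for every gain and every $T$. By (9),
$$\rho_0\ge(1+c)^{1/(4N)}\varrho>\rho_*.\qquad∎$$

### D. Proof of Corollary 5.3

For $i\in L_l$, we have $\sum_d(w_{ld}-q_{id})\le\varepsilon$. Also $f_{ld}\le1/p$ on $\mathcal F$. Thus the row sums of $W\circ f$ are at most $1+\varepsilon/p$, and so is $\kappa$.

Let $\pi$ be the left Perron vector of $W$, normalized to sum one. Its entries are at least $p/\operatorname{sr}(W)\ge p/h$. Therefore
$$\kappa\ge\operatorname{sr}(W)=\sum_l\pi_l\sum_dw_{ld}\ge1+p\varepsilon/h.$$

For the fixed chain, put $E=2\varepsilon/p^2$, and let $g_i(\eta)$ be as in the proof of Lemma 3.3. We show by induction on $|\eta|$ that $g_i(\eta)\le(1+E)g_{i'}(\eta)$ whenever $i,i'$ share a cluster. The empty word is trivial. The number $g_i(d\eta)$ is $q_{id}$ times an average of the $g_j(\eta)$, $j\in L_d$, with weights at least $p$. Hence
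$$\frac{g_i(d\eta)}{g_{i'}(d\eta)}\le\Big(1+\frac\varepsilon p\Big)\big(1+(1-p)E\big)\le1+E,$$
where we used $\varepsilon/p=pE/2\le p/2$. It follows that $D_0\le2\log(1+E)\le2E$. Proposition 4.3 finishes the proof. ∎

### E. Proof of Proposition 5.4

Take the scalar plant with $x^+=u/\sqrt{p_{ii}}$ in mode $i$, $x^+=(u-x)/\sqrt{p_{jj}}$ in mode $j$, and $x^+=0$ in all other modes. Put $t=e^{-\delta/2}\le1$.

Suppose the gain $K$ is used after mode $i$, and $K'$ after mode $j$. Up to a diagonal similarity, the second moments on these two events evolve by the matrix
$$\begin{bmatrix}K^2&t(1-K)^2\\tK'^2&(1-K')^2\end{bmatrix}.$$
A cluster-dependent gain has $K=K'$. The matrix then has the same spectrum as the symmetric one with off-diagonal entries $t|K(1-K)|$. Its Rayleigh quotient at $(1,1)$ is
$$\tfrac12\Big[(1-t)\big(K^2+(1-K)^2\big)+t\big(|K|+|1-K|\big)^2\Big]\ge\frac{1+t}4.$$
Thus $\rho_0\ge(1+t)/4$.

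With gains in $(0,1)$, the sign of $x_k/x_{k-1}$ reveals the previous mode as long as $x_k\ne0$. A controller can therefore start with the gain $1/2$, and then use $K=t/(1+t)$ and $K'=1/(1+t)$. Both row sums of the matrix become $t/(1+t)$. Consequently,
$$\frac{\rho_0}{\rho_*}\ge\frac{(1+t)^2}{4t}=\cosh^2(\delta/4).$$

Finally, suppose there is one cluster and $P$ is totally positive of order two. The case $s=1$ is immediate from Theorem 4.2. For $i<i'$, the ratio $p_{i'j}/p_{ij}$ is nondecreasing in $j$. The distance between rows $i$ and $i'$ is therefore $\phi(i')-\phi(i)$, where $\phi(i)=\log(p_{is}/p_{i1})$.

Hence modes $1$ and $s$ have $\delta=\Delta$. Also, the distance from row $i$ to the vector $(\sqrt{p_{1j}p_{sj}})_j$ is at most
$$\tfrac12\big(\phi(i)-\phi(1)\big)+\tfrac12\big(\phi(s)-\phi(i)\big)=\Delta/2.$$
So $R\le\Delta/2$, and the lower bound meets that of Theorem 4.2 at $\cosh^2(\Delta/4)=1/(1-\tau^2)$. ∎
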